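# Payoff Performance of Fictitious Play in Arbitrary Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostrovski and van Strien proved that a bimatrix game with a unique, completely mixed Nash equilibrium is linearly equivalent to one in which continuous-time fictitious play Pareto dominates the equilibrium. We prove this for every equilibrium of every bimatrix game, with an explicit equivalent game and a linear lower bound on the gain, and we determine exactly when the strict form of their theorem holds. The result extends to polymatrix games but fails for general three-player games. We also show that the change of game cannot be omitted when distinct pure strategies have distinct best responses, contrary to two of their conjectures. Finally, we prove their conjectured bound on the measure of the games in which equilibrium does better.

---

Fictitious play (FP) goes back to Brown [3]. Its continuous-time version approaches equilibrium in zero-sum games [7], but in other games it may cycle, as Shapley discovered [16]. Cycling need not harm the players. Gaunersdorfer and Hofbauer [5] observed that a limit cycle can pay more than the equilibrium, and Kleinberg, Ligett, Piliouras and Tardos [8] found arbitrarily large gains for the replicator dynamics. Such comparisons are sensitive to payoff terms that have no effect on the dynamics; see [15] for a recent discussion.

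The closest earlier work is that of Ostrovski and van Strien [14]. Their Theorem 3.3 concerns $n\times n$ games whose only equilibrium is completely mixed. It provides a linearly equivalent game in which each player's best-response payoff has a strict minimum at the equilibrium, so that FP does at least as well as equilibrium play. The hypothesis is restrictive: it holds for a fraction at most $2^{1-2n}$ of games (Lemma 5.2).

This leaves two questions: whether the hypothesis is needed, and whether the change of game is needed. We show that no hypothesis is needed for dominance, and that a strict minimum can be obtained precisely at the extreme equilibria, of which every game has at least one. The second question is the subject of Conjectures 5.3–5.5 of [14]. We prove the measure bound in Conjecture 5.3. We disprove, for every $n\ge3$, the assertions of Conjectures 5.4 and 5.5 about games with distinct pure best responses.

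Section 1 fixes notation. Section 2 contains the main theorem, and Section 3 treats more than two players. In Section 4 we construct open sets of games in which almost every orbit does worse than equilibrium. Section 5 bounds how often this happens, and Section 6 lists what remains open.

## 1. Notation and basic facts

Let $(A,B)$ be an $m\times n$ bimatrix game. Mixed strategies are row vectors $p\in\Sigma^A$ and column vectors $q\in\Sigma^B$, and $\Sigma=\Sigma^A\times\Sigma^B$. The payoffs are $u^A(p,q)=pAq$ and $u^B(p,q)=pBq$. We put
$$\bar A(q)=\max_i(Aq)_i,\qquad \bar B(p)=\max_j(pB)_j .$$
Nash equilibria are written $E=(E^A,E^B)$.

An *FP orbit* is given by measurable plays $x(t)\in\Sigma^A$, $y(t)\in\Sigma^B$ with averages
$$p(t)=\frac1t\int_0^tx(s)\,ds,\qquad q(t)=\frac1t\int_0^ty(s)\,ds,$$
such that $x(t)$ is a best response to $q(t)$, and $y(t)$ to $p(t)$, for almost every $t\ge1$. Its initial condition is $(p(1),q(1))$, and "almost every orbit" refers to Lebesgue measure on initial conditions. The average payoff of A is $\hat u^A(T)=\frac1T\int_0^TxAy\,dt$, and $\hat u^B$ is defined likewise.

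A *linearly equivalent* game is obtained by multiplying each matrix by a positive number and adding constants to the columns of $A$ and the rows of $B$. This preserves best responses, equilibria and orbits. A distribution on pure profiles is a *coarse correlated equilibrium* (CCE) if neither player gains by replacing her part of it with a fixed strategy [13].

The first lemma is known; see [11], [19, Proposition 2] and [14, Theorem 2.4].

**Lemma 1.1.** *There is a constant $C$, depending only on the game, such that every orbit satisfies*
$$|\hat u^A(T)-\bar A(q(T))|\le C/T,\qquad |\hat u^B(T)-\bar B(p(T))|\le C/T\qquad(T\ge1).$$
*In particular, every limit point of the empirical joint distribution of play is a CCE.*

*Proof.* The functions $U_i(t)=t(Aq(t))_i$ and their maximum are Lipschitz. At almost every $t$ they are all differentiable, and then $(\max_kU_k)'=U_i'=(Ay)_i$ for every maximising $i$. Averaging with the weights $x_i(t)$ gives $(t\bar A(q))'=xAy$. Hence $T(\hat u^A(T)-\bar A(q(T)))$ is constant for $T\ge1$. The same holds for B. ∎

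Let $\mathcal U_n$ be the set of $n\times n$ games with a unique, completely mixed equilibrium. In such a game the map
$$v\mapsto\big((Av)_i-(Av)_n\big)_{i<n}\tag{1}$$
is an isomorphism from $\{v:\sum v_j=0\}$ to $\mathbb R^{n-1}$, since a kernel vector would give a segment of equilibria. The same holds for $B^\top$. The equilibrium correspondence has closed graph, so $\mathcal U_n$ is open and $E$ varies continuously on it. As in [14], an orbit is *dominated* if $\bar A(q(t))<u^A(E)$ and $\bar B(p(t))<u^B(E)$ for all large $t$.

Let $\Theta\subset\Sigma$ be the set where the two players together have at least four pure best responses. An orbit is *regular* if it avoids $\Theta$ and both best responses are unique except at a locally finite set of times $t>1$. Regularity of typical orbits is commonly used (see [2]). We include a proof, based on a volume argument like that of Aizenman [1]. The last assertion below is the improvement principle of Monderer and Sela [12].

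**Lemma 1.2.** *In a game in $\mathcal U_n$, almost every initial condition has a unique orbit, and this orbit is regular. At each tie along a regular orbit, one player switches to a strategy that is strictly better against the opponent's current action.*

*Proof.* Almost every $z\in\Sigma$ has unique best responses, say $i$ and $j$. The point $(P,Q)=(tp,tq)$ then moves with velocity $(e_i,e_j)$ until a tie occurs. Suppose this happens outside $\Theta$, say between rows $i$ and $i'$. Player B keeps playing $j$ near that time, and $(AQ)_{i'}-(AQ)_i$ has reached zero from below with slope $a_{i'j}-a_{ij}$. So this slope is positive, and play must continue with $(i',j)$.

We obtain a unique regular orbit on a maximal interval $[1,\tau(z))$. Ties cannot accumulate at a point outside $\Theta$: near it one player's action is constant, so the other's cumulative payoffs are affine in $t$. Thus if $\tau(z)<\infty$, the orbit tends to $\Theta$.

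Define $\phi_t(z)=(p(t),q(t))$ on the open set $\{\tau>t\}$. The same local description determines a regular orbit backwards in time, so $\phi_t$ is injective. Over a short time $h$ during which B plays $j$, the flow has the form
$$(P,Q)\mapsto(P+f(Q),\,Q+he_j),$$
which preserves volume. The same is true when A's action is constant. Hence $\phi_t$ multiplies volume by $t^{-(2n-2)}$.

Fix $T$ and a small $\delta>0$. Orbits have bounded speed. So if $\tau(z)\le T$, then $\phi_t(z)$ is within $O(\delta)$ of $\Theta$ for some $t=1+k\delta<\tau(z)$ with $k$ an integer. By (1), $\Theta$ lies in finitely many affine subspaces of codimension two, so this neighbourhood has volume $O(\delta^2)$. There are $O(1/\delta)$ values of $k$. Thus $\{\tau\le T\}$ has volume $O(\delta)$ for every $\delta$, and is null. ∎

For $n\ge2$, a regular orbit leaves every pure profile it enters, since a profile played forever would be a pure equilibrium.

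## 2. FP vs. an arbitrary Nash equilibrium

Let $E$ be any equilibrium of any $m\times n$ game. Let $I$ be the set of pure best responses to $E^B$, and let $J$ be the support of $E^B$. Define
$$a'_{ij}=a_{ij}-\frac1{|I|}\sum_{k\in I}a_{kj}+\begin{cases}0,&j\in J,\\1,&j\notin J,\end{cases}\tag{2}$$
$$F^B=\{q\in\Sigma^B:\ \operatorname{supp}q\subseteq J\text{ and every }i\in I\text{ is a best response to }q\}.$$
Define $B'$ and $F^A$ by exchanging the roles of the players, and put $F=F^A\times F^B$. The game $(A',B')$ is linearly equivalent to $(A,B)$. If $E$ is completely mixed, (2) just subtracts the column means, which is the normalisation of Candogan, Menache, Ozdaglar and Parrilo [4].

The equilibrium $E$ is *extreme* (cf. [10]) if $E^B$ is an extreme point of the polytope $\{q:(E^A,q)\text{ is an equilibrium}\}$, and the corresponding condition holds for $E^A$. Isolated equilibria are extreme. Every game has an extreme equilibrium, for instance the lexicographically largest one.

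**Theorem 2.1.** *Let $E$ be any Nash equilibrium of any bimatrix game $(A,B)$. Then $F$ is a polytope of Nash equilibria containing $E$, and there are $\gamma,C>0$ with the following properties.*

*(a) For all $(p,q)\in\Sigma$,*
$$\bar A'(q)\ge\bar A'(E^B)+\gamma\operatorname{dist}(q,F^B),\qquad \bar B'(p)\ge\bar B'(E^A)+\gamma\operatorname{dist}(p,F^A).$$

*(b) In the game $(A',B')$, every FP orbit satisfies, for all $T\ge1$,*
$$\hat u^A(T)\ge u^A(E)+\gamma\operatorname{dist}(q(T),F^B)-C/T,$$
$$\hat u^B(T)\ge u^B(E)+\gamma\operatorname{dist}(p(T),F^A)-C/T.$$

*(c) The set $F$ is as small as possible. In any linearly equivalent game, each player's payoff is either constant on $F$, or strictly lower at some point of $F$ than at $E$.*

*(d) There is a linearly equivalent game in which $E^B$ and $E^A$ are the unique minimisers of the two best-response payoffs if and only if $E$ is extreme. In that case $F=\{E\}$, and $(A',B')$ is such a game.*

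So in $(A',B')$ no orbit does worse than $E$ in the long run. Unless the orbit converges to the set of equilibria $F$, some player does better by a fixed margin at arbitrarily late times. For games in $\mathcal U_n$, part (d) gives [14, Theorem 3.3]. We first describe $F$.

**Lemma 2.2.** *The polytope $F$ consists of equilibria and contains $E$ in its relative interior. It equals $\{E\}$ if and only if $E$ is extreme.*

*Proof.* Clearly $E\in F$. If $(p,q)\in F$, then $\operatorname{supp}p\subseteq\operatorname{supp}E^A\subseteq I$, so $p$ is a best response to $q$. By symmetry, $(p,q)$ is an equilibrium.

Let $q\in F^B$. For small $\varepsilon$, the points $E^B\pm\varepsilon(q-E^B)$ have support $J$. Against each of them the rows in $I$ pay equally and the other rows pay less. So both points lie in $F^B$. With the same argument for $F^A$, this shows that $E$ is in the relative interior of $F$, and that $F=\{E\}$ if $E$ is extreme.

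Conversely, suppose that $E^B=(q'+q'')/2$, where $(E^A,q')$ and $(E^A,q'')$ are equilibria. Both $q'$ and $q''$ are supported in $J$. For $i\in I$,
$$\bar A(q')+\bar A(q'')=2E^AAE^B=(Aq')_i+(Aq'')_i,$$
so $i$ is a best response to both. Hence $q',q''\in F^B$. The same applies to $E^A$, so $F=\{E\}$ implies that $E$ is extreme. ∎

*Proof of Theorem 2.1.* By (2),
$$\bar A'(q)=\frac1{|I|}\sum_{i\in I}\big(\bar A(q)-(Aq)_i\big)+\sum_{j\notin J}q_j .\tag{3}$$
All terms are non-negative, and they vanish together exactly on $F^B$.

Cover $\Sigma^B$ by the finitely many polytopes on which a given row is a best response. Choose $\gamma>0$ so that $\bar A'\ge\gamma\operatorname{dist}(\cdot,F^B)$ at all their vertices. On each polytope $\bar A'$ is affine and the distance is convex, so the inequality holds everywhere. Treating B in the same way proves (a), and Lemma 1.1 gives (b).

In any equivalent game $(\tilde A,\tilde B)$, the payoff to A at $(p,q)\in F$ is her best-response payoff $(\tilde Aq)_i$, for any $i\in I$. This is affine on $F$. An affine function that is minimal at a relative interior point is constant, which proves (c). Part (d) follows from (a), (c) and Lemma 2.2. ∎

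**Remark 2.3.** In a CCE of $(A',B')$ with marginals $p$ and $q$, the players receive at least $\bar A'(q)$ and $\bar B'(p)$. So (b) holds for any learning rules, in discrete or continuous time, with $C/T$ replaced by the player's average external regret.

We can also say exactly which members of the equivalence class have a strict minimum.

**Proposition 2.4.** *Let $E$ be extreme. Then $E^B$ is the unique minimiser of $\bar A$ if and only if some $\lambda\in\Sigma^A$ with support $I$ satisfies $(\lambda A)_j=u^A(E)$ for $j\in J$ and $(\lambda A)_j>u^A(E)$ for $j\notin J$.*

*Proof.* Given such a $\lambda$, the difference $\bar A(q)-u^A(E)$ is a combination of the terms in (3) with positive coefficients. It therefore vanishes only on $F^B=\{E^B\}$.

Conversely, a unique minimiser $E^B$ is the only optimal strategy of the column player in the zero-sum game $A$. By strict complementarity [6], every matrix game has an optimal pair in which each player uses exactly her pure best responses. Take $\lambda$ from that pair. ∎

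## 3. More than two players

Consider a finite game with at least two players and payoffs $u^k$. Linear equivalence now allows us to multiply $u^k$ by a positive number and add any function of the opponents' actions $s_{-k}$.

In ordinary FP, player $k$ responds to the product of her opponents' empirical distributions. In *joint* FP she responds to their empirical joint distribution. The two coincide in *polymatrix* games, where $u^k$ is a sum of terms each involving $k$ and one opponent.

**Theorem 3.1.** *For every equilibrium $E$ of a finite game, there is a linearly equivalent game $(v^k)$ in which every orbit of joint FP satisfies $\hat v^k(T)\ge v^k(E)-C/T$ for all $k$ and $T\ge1$.*

*If the game is polymatrix, so is $(v^k)$. In that case there are $\gamma>0$ and a convex set $F\ni E$ of equilibria such that every FP orbit also satisfies*
$$\sum_k\big(\hat v^k(T)-v^k(E)\big)\ge\gamma\operatorname{dist}(p(T),F)-C/T,$$
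*where $p(T)$ is the profile of empirical distributions.*

*Proof.* Put
$$v^k(s)=u^k(s)-u^k(E^k,s_{-k})+\#\{l\ne k:\ s_l\notin\operatorname{supp}E^l\}.$$
Then $v^k(E)=0$, and $E^k$ guarantees player $k$ at least $0$. Hence her best-response payoff $g_k$ is non-negative. Applying the proof of Lemma 1.1 with the opponents treated as one player gives the first assertion.

In a polymatrix game, $g=\sum_kg_k$ is a convex, piecewise affine function of the profile $p$. Its zero set $F$ is convex and contains $E$. If $g(p)=0$, then for each $k$ the strategy $E^k$ is a best response to $p$, and $\operatorname{supp}p^k\subseteq\operatorname{supp}E^k$. So $p$ is an equilibrium. The vertex argument of Theorem 2.1 gives $g\ge\gamma\operatorname{dist}(\cdot,F)$. ∎

For ordinary FP in general games, even the first assertion fails.

**Example 3.2.** Let three players choose $s_k\in\{\pm1\}$, with payoffs
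$$u^1=s_1s_2(s_3+2),\qquad u^2=s_1s_2(s_3-2),\qquad u^3=s_1s_2s_3.$$
Identify mixed strategies with their means. Uniform play is an equilibrium with payoffs $0$. Away from ties, ordinary FP plays
$$x_1=\operatorname{sgn}p_2,\qquad x_2=-\operatorname{sgn}p_1,\qquad x_3=\operatorname{sgn}(p_1p_2)=-x_1x_2.$$
Unless $(p_1,p_2)$ starts at $0$, the point $(tp_1,tp_2)$ runs periodically around a square, spending equal time on each side.

The joint distribution therefore tends to the uniform distribution on $\{s_1s_2s_3=-1\}$, which pays everyone $-1$. All its two-player marginals are uniform, as at the equilibrium. So in every linearly equivalent game, all three players do strictly worse than at that equilibrium.

## 4. FP can be worse on open sets of games

Say that a game has *distinct best responses* if, for each player, different pure strategies of the opponent have different best responses. For such games in $\mathcal U_n$, Conjecture 5.4 of [14] asserts that typical orbits are not dominated. Conjecture 5.5 asserts that they dominate the equilibrium on average. Both assertions are false.

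**Theorem 4.1.** *For every $n\ge3$ there is a non-empty open set of games in $\mathcal U_n$, all with distinct best responses, in which almost every orbit satisfies*
$$\limsup_{T\to\infty}\hat u^A(T)\le u^A(E)-1,\qquad \limsup_{T\to\infty}\hat u^B(T)\le u^B(E)-1.\tag{4}$$
*In particular, almost every orbit is dominated.*

The idea of confining orbits to a half-space comes from [14, Section 5]. The example there was found numerically and does not have distinct best responses. We use the idea in the following form.

**Lemma 4.2.** *Let $\mathcal V\subset\mathcal U_n$ be bounded and open, and let $\ell\in\mathbb R^n$ and $\delta>0$. Suppose that every regular orbit of every game in $\mathcal V$ satisfies*
$$\liminf_{t\to\infty}\ell\cdot(q(t)-E^B)\ge\delta,\qquad\liminf_{t\to\infty}\ell\cdot(p(t)-E^A)\ge\delta.$$
*Then for large $K$, the games $(a_{ij}-K\ell_j,\ b_{ij}-K\ell_i)$ with $(A,B)\in\mathcal V$ form an open set in which almost every orbit satisfies (4).*

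*Proof.* The new set is a translate of $\mathcal V$, and the orbits are unchanged. The uniformly bounded quantity $\bar A(q)-\bar A(E^B)$ is lowered by $K\ell\cdot(q-E^B)$, and similarly for B. Apply Lemmas 1.1 and 1.2. ∎

*Proof of Theorem 4.1 for $n=3$.* We follow the play through linear return maps, as in [9]. Consider games close to $(M,M^\top)$, where
$$M=\begin{pmatrix}-3&-1&2\\0&0&0\\-2&1&-1\end{pmatrix}.$$
The best response to $j$ is $j+1$ modulo $3$.

*Step 1: the equilibrium.* In $M$, if $q_j=0$ then row $j+1$ is not a best response. For $j=2,3$ that row pays less than row 2. For $j=1$, rows 1 and 3 pay $2q_3-q_2$ and $q_2-q_3$, and one of these is positive. So at an equilibrium,
$$q_j=0\ \Rightarrow\ p_{j+1}=0\ \Rightarrow\ q_{j+2}=0,$$
and one zero coordinate would force all coordinates to vanish. The only equilibrium is therefore the completely mixed one, in which both players use $(1,7,5)/13$. Hence all nearby games lie in $\mathcal U_3$.

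*Step 2: coordinates.* With $U=tAq$, define the *state* of player A as
$$(\alpha,\rho)=\Big(\frac{U_1-U_2}{a_{22}-a_{12}},\ \frac{U_3-U_2}{a_{32}-a_{22}}\Big),$$
and define the state of B from $B^\top$ in the same way. Strategy 2 is a best response exactly when $\alpha,\rho\le0$. When the opponent plays $1$, $2$ or $3$, the state has velocity
$$(-a,-b),\qquad(-1,1),\qquad(c,-d)$$
respectively, where $(a,b,c,d)$ is close to $(3,2,2,1)$. Thus $H=-(\alpha+\rho)$ is constant while the opponent plays 2, and decreases only while the opponent plays 3.

By Lemma 1.2, a regular orbit never enters $(1,1)$ or $(3,3)$. Up to exchanging the players, its other possible moves are
$$(2,3)\to(1,3)\to(1,2),\qquad(1,2)\to(2,2)\text{ or }(3,2),\qquad(2,2)\to(2,3).$$
A *round* begins whenever play enters a profile in which one player, X, plays 2 and the other, Y, plays 3. There are infinitely many rounds. We list X's action first and put primes on Y's parameters. At the start of a round, write the states as $(-\xi,-\eta)$ for X and $(-\zeta,\omega)$ for Y, where $\xi>0$ and $\eta,\omega\ge0$.

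*Step 3: eventually every round passes through $(2,2)$.* The profile $(2,3)$ lasts $t_1=\xi/c$. Then $(1,3)$ lasts $t_2=(\omega+t_1)/b'$. At this moment X has state $(ct_2,\,-\eta-d(t_1+t_2))$, so her value of $H$ is
$$h=\eta+\mu\xi-\frac{c-d}{b'}\,\omega,\qquad\text{where }\mu=\frac dc-\frac{c-d}{cb'}\approx\frac14 .\tag{5}$$
Next $(1,2)$ is played for some time $t_3$. Then X switches to 2 if $h>0$, and to 3 if $h<0$. The case $h=0$ leads to a triple tie and is excluded by regularity.

If $h<0$, the next round has the roles exchanged and starts with $\eta^*=b't_3$ and $\omega^*<t_3$. Since $b'\approx2$ and the coefficient of $\omega$ in (5) is about $-\frac12$, that round has $h^*>0$. If $h>0$, the next round is entered from $(2,2)$, so $\omega^*=0$ and again $h^*>0$. From some round on, therefore,
$$\omega=0,\qquad\zeta>0,\qquad h=\eta+\mu\xi .$$

*Step 4: eventually the roles alternate.* In such a round $t_3=ct_2=\xi/b'$. Play enters $(2,2)$ with X at $(0,-h)$ and Y at $(-\zeta-\nu\xi,\,-\xi)$, where
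$$\nu=\frac1c+\frac{a'(1+c)}{cb'}\approx\frac{11}4 .$$
We may assume $\frac15<\mu<\frac13$ and $2<\nu<3$ for both assignments of roles. Regularity excludes $h=\xi$.

If $h>\xi$, then Y switches first. The roles and $\xi$ are unchanged, and $\eta$ drops by $(1-\mu)\xi$. This can happen only finitely often in succession.

If $h<\xi$, then X switches first. The roles are exchanged, and
$$(\xi^*,\eta^*,\zeta^*)=(\zeta+\nu\xi+h,\ \xi-h,\ h).$$
Here $\xi^*>2\xi$ and $\eta^*,\zeta^*<\xi^*/2$. So $h^*=\eta^*+\mu^*\xi^*<\xi^*$, and this case repeats forever.

*Step 5: the half-space.* Number the rounds by $k$. For large $k$ we have $2\xi_k<\xi_{k+1}<5\xi_k$, and round $k$ lasts $t_1+t_2+t_3+h<3\xi_k$. Hence round $k+1$ ends before time $30\xi_k+O(1)$.

Consider the player who is X in round $k$. Her opponent plays $3,3,2,2$ in that round and $2,1,1,2$ in the next. Throughout both rounds, her value of $H$ is therefore at least $h_k>\xi_k/5$. It follows that $\liminf H/t\ge1/150$ for both players.

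For player A, $H/t$ is a linear function of $q$ that vanishes at $E^B$ and depends continuously on the game. For $M$ it is $5q_1-q_3$. The same holds for B. So Lemma 4.2 applies to a small neighbourhood of $(M,M^\top)$, with $\ell=(5,0,-1)$ and $\delta=1/200$. ∎

For larger $n$ we use a cycle with no outgoing improvement and a growth estimate like Shapley's [16]. The stability of such cycles is studied in [2].

*Proof of Theorem 4.1 for $n\ge4$.* Take indices modulo $n$, and put $\delta=4^{-2n}/22$. Let $A$ be the identity matrix, except that $a_{24}=a_{42}=-(1-\delta)$. Let $b_{ij}=a_{j-1,i}$.

The column sums of $A$ are positive, so $\bar A>0$ and $\bar B>0$ everywhere. At an equilibrium, $q_j=0$ gives $(Aq)_j\le0$ and hence $p_j=0$. In the same way $p_j=0$ gives $q_{j+1}=0$. So every equilibrium is completely mixed, and both its strategies are proportional to $A^{-1}(1,\dots,1)^\top$. The game therefore lies in $\mathcal U_n$, and
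$$E^A_1=E^B_1=\delta E^B_2<\delta.$$

Let $\mathcal V$ consist of the sufficiently close games in which each $a_{j-1,j}$ is strictly the second largest entry of its column, and each $b_{ii}$ is strictly the second largest entry of its row. This set is open and non-empty, and its games have distinct best responses.

In these games $\min\bar A$ exceeds every off-diagonal entry of $A$. By Lemma 1.1, a regular orbit must therefore visit a diagonal profile. By Lemma 1.2, it then follows the cycle
$$(j,j)\to(j,j+1)\to(j+1,j+1)\to\cdots.$$

Let the $k$th profile visited last $\tau_k$ and end at time $t_k$. Suppose it is $(j,j+1)$. During it, the deficit $t\bar A(q)-t(Aq)_{j+1}\ge0$ falls to zero at a rate close to $1$. In the three preceding profiles, this deficit grew at the rates
$$a_{j-1,j-1}-a_{j+1,j-1},\qquad a_{j-1,j}-a_{j+1,j},\qquad a_{jj}-a_{j+1,j}.$$
The middle rate is positive and the other two exceed $0.99$. Also, the deficit never exceeds $2.1\,t$. The same reasoning applies to B at diagonal profiles. So for large $k$,
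$$0.9(\tau_{k-1}+\tau_{k-3})\le\tau_k\le3t_{k-1}.$$

The lower bound gives $\tau_k\ge0.9\,\tau_{k-1}$, and then $\tau_k\ge1.5\,\tau_{k-3}$. Thus for large $k$,
$$t_k\le3(\tau_k+\tau_{k-1}+\tau_{k-2})+O(1)\le11\tau_k .$$
The upper bound gives $t_{k+2n}\le4^{2n}t_k$. If the $k$th profile is $(1,1)$, it follows that
$$p_1(t),\,q_1(t)\ge\tau_k/t_{k+2n}\ge2\delta\qquad\text{for }t_k\le t\le t_{k+2n}.$$
These intervals cover all large times, so Lemma 4.2 applies with $\ell=e_1$. ∎

The loss can even take up almost the whole range of payoffs. To show this we embed a Rock-Paper-Scissors block that traps the dynamics, a device used for one-population dynamics by Viossat [18].

**Theorem 4.3.** *Let $n\ge4$ and $0<\varepsilon<\frac15$. There is a non-empty open set of games in $\mathcal U_n$, with entries in $(0,1)$, in which the equilibrium pays both players more than $1-3\varepsilon$, while almost every orbit eventually pays both less than $2\varepsilon$ at almost every instant.*

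*Proof.* Split the strategies into $S=\{1,2,3\}$ and $W=\{4,\dots,n\}$. Let $Z$ be the identity minus the cyclic shift on $W$, so that $Z=0$ if $n=4$. Writing $\mathbf 1$ for blocks of ones, put
$$R=\begin{pmatrix}-5&2&3\\3&-5&2\\2&3&-5\end{pmatrix},\qquad A=\begin{pmatrix}R&\varepsilon\mathbf 1\\\mathbf 1&Z\end{pmatrix},\qquad B=\begin{pmatrix}R^\top&-\mathbf 1\\-\varepsilon\mathbf 1&-\frac\varepsilon2Z\end{pmatrix}.$$
Both $R$ and $Z$ have zero row and column sums. Uniform play is the only equilibrium of the zero-sum game $Z$. It is also the only equilibrium of $(R,R^\top)$, by the argument of Step 1: if $q_j=0$, row $j$ beats row $j+1$.

*Uniqueness.* Let $(p,q)$ be an equilibrium, with $s=p(S)$ and $s'=q(S)$. The best payoffs within $S$ and within $W$ are, for A,
$$\max(Rq_S)+\varepsilon(1-s')\quad\text{and}\quad s'+\max(Zq_W),$$
and for B,
$$\max(p_SR^\top)-\varepsilon(1-s)\quad\text{and}\quad-s+\tfrac\varepsilon2\max(-p_WZ).$$
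All four maxima are non-negative. If both players use a block, their conditional strategies form an equilibrium of that block, so its two maxima vanish. Comparing payoffs now gives
$$s=0\ \Rightarrow\ s'=0\ \Rightarrow\ s=1\ \Rightarrow\ s'=1\ \Rightarrow\ s=0.$$
So both players use both blocks, uniformly within each, and $s=s'=\varepsilon/(1+\varepsilon)$. Thus $(A,B)\in\mathcal U_n$.

*Every CCE gives positive mass to $S\times S$.* Suppose that a CCE $\pi$ does not, and put $\sigma=\sum_{W\times W}\pi_{ij}z_{ij}$. Let A deviate to uniform play on $S$, and let B deviate to uniform play on $W$. The resulting inequalities are
$$\varepsilon\,\pi(W\times W)\le\pi(W\times S)+\sigma,\qquad 2\pi(W\times S)+\sigma\le0 .$$
Together they force $\pi(S\times W)=1$. Then B receives $-1$ and could get $0$ by uniform play on $S$, a contradiction. By compactness, the property also holds for nearby games.

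*The orbits.* By Lemma 1.1, every regular orbit of a nearby game visits $S\times S$ at arbitrarily late times. By Lemma 1.2, it can neither enter a diagonal profile of $S\times S$ nor leave the set of the other six profiles. So it eventually stays in $S\times S$.

Finally, multiply these games by $\varepsilon/6$. Add $\varepsilon$ to the columns of $A$ and the rows of $B$ indexed by $S$, and add $1-\varepsilon$ to the others. All entries now lie in $(0,1)$, and those on $S\times S$ are below $2\varepsilon$. The equilibrium pays each player more than $(1-\varepsilon)(1-2\varepsilon)>1-3\varepsilon$. ∎

## 5. FP is rarely worse than Nash equilibrium

Conjecture 5.3 of [14] concerns the games in $\mathcal U_n$ with entries in $[0,1]$ whose typical orbits are dominated. It states that they have Lebesgue measure at most $0.01$. We prove this under a weak reading of "typical". Let $\mathcal D_n\subset\mathcal U_n\cap[0,1]^{2n^2}$ be the set of games in which the initial conditions of dominated orbits fill more than half the volume of $\Sigma$. Regular orbits depend continuously on the game and the initial condition over bounded times, so $\mathcal D_n$ is measurable.

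**Theorem 5.1.** *For every $n\ge2$, the set $\mathcal D_n$ has Lebesgue measure at most $1/128$.*

For $n\ge4$ this will follow from the size of $\mathcal U_n$ alone. The case $n=3$ needs a second lemma.

**Lemma 5.2.** *The set $\mathcal U_n\cap[0,1]^{2n^2}$ has measure at most $2^{1-2n}$.*

*Proof.* We begin with Wendel's sign argument [20]. For almost every $A$, the kernel of the $(n-1)\times n$ matrix $(a_{ij}-a_{nj})$ is spanned by a vector with no zero coordinate. Replacing $a_{ij}$ by $1-a_{ij}$ throughout column $j$ preserves measure and changes the sign of coordinate $j$. So the kernel contains a positive vector with probability $2^{1-n}$. The same holds independently for $B^\top$. Hence the games with a completely mixed equilibrium have measure $2^{2-2n}$.

Almost every game is non-degenerate. By Shapley's index theorem [17], the indices of the equilibria of a non-degenerate game sum to $1$. For positive matrices, a completely mixed equilibrium has index $(-1)^{n+1}\operatorname{sgn}(\det A\det B)$. Exchanging two rows of $A$ alone preserves measure, keeps the completely mixed equilibrium, and reverses its index. So this equilibrium is unique in at most half of these games. ∎

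Call a vector *balanced* if its largest and smallest entries sum to zero.

**Lemma 5.3.** *If $(A,B)\in\mathcal U_3$ and every column of $A$ is balanced, then $E^B$ minimises $\bar A$.*

*Proof.* Real multiples of balanced vectors are balanced. The sum of balanced vectors $w,w'$ with $\|w\|_\infty\ge\|w'\|_\infty$ is non-positive in a coordinate where $w_i=-\|w\|_\infty$. So no linear combination of two columns of $A$ is strictly positive.

By Gordan's theorem of the alternative, for each $j$ there is $\lambda^j\in\Sigma^A$ annihilating the two columns other than $j$. Let $v$ be the common value of the entries of $AE^B$. Then $(\lambda^jA)_jE^B_j=\lambda^jAE^B=v$. Hence $\lambda=\sum_jE^B_j\lambda^j\in\Sigma^A$ satisfies $\lambda A=(v,v,v)$. For every $q$ we get $\bar A(q)\ge\lambda Aq=v=\bar A(E^B)$. ∎

*Proof of Theorem 5.1.* For $n\ge4$, use Lemma 5.2. For $n=2$, a dominated orbit eventually has $q\ne E^B$ and $p\ne E^A$. Both best responses are then constant, which is impossible without a pure equilibrium. So $\mathcal D_2$ is empty.

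Let $n=3$, and define
$$a^*_{ij}=a_{ij}+1-\max_ka_{kj}-\min_ka_{kj}.$$
This keeps the differences within each column and reflects the column's position in $[0,1]$. So $A\mapsto A^*$ is a measure-preserving involution of $[0,1]^9$. Define $B^*$ in the same way using rows.

The matrix with entries $\frac12(a_{ij}+a^*_{ij}-1)$ has balanced columns and differs from $A$ by column constants. For a game in $\mathcal U_3$, Lemma 5.3 therefore gives
$$\big(\bar A(q)-\bar A(E^B)\big)+\big(\bar A^*(q)-\bar A^*(E^B)\big)\ge0\qquad\text{for all }q,$$
and likewise for B. The four games $(A,B)$, $(A^*,B)$, $(A,B^*)$, $(A^*,B^*)$ have the same orbits, and each orbit is dominated in at most one of them. So the four corresponding images of $\mathcal D_3$ are disjoint subsets of $\mathcal U_3\cap[0,1]^{18}$ of equal measure. By Lemma 5.2, each has measure at most $\frac14\cdot\frac1{32}$. ∎

Our last result shows that, for Gaussian payoffs, the change of game in Theorem 2.1 is usually very small.

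**Theorem 5.4.** *Let the entries of $(A,B)$ be independent standard normal variables, conditioned on $(A,B)\in\mathcal U_n$. Put $\varepsilon_n=2\sqrt{(\log n)/n}$. With probability at least $1-4/n$, the game $(A',B')$ differs from $(A,B)$ by at most $\varepsilon_n$ in every entry. In that case every FP orbit of the original game satisfies*
$$\liminf_{T\to\infty}\hat u^A(T)\ge u^A(E)-2\varepsilon_n,\qquad\liminf_{T\to\infty}\hat u^B(T)\ge u^B(E)-2\varepsilon_n .$$

*Proof.* Before conditioning, the column means $c_j$ of $A$ and the row means of $B$ are centred normal variables of variance $1/n$. They are independent of the matrices obtained by subtracting them. Membership of $\mathcal U_n$ depends only on those matrices, so conditioning does not change the law of the means.

Each of the $2n$ means exceeds $\varepsilon_n$ in absolute value with probability at most $2/n^2$. If none does, Theorem 2.1(a) gives
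$$\bar A(q)-\bar A(E^B)\ge c\cdot(q-E^B)\ge-2\varepsilon_n,$$
and likewise for B. Apply Lemma 1.1. ∎

## 6. Concluding remarks

In two-player games, any equilibrium can be turned into a lower bound for the long-run payoff of FP by changing terms that do not affect the players' choices. Uniqueness and complete mixing play no part in this. Those same terms can also reverse the comparison, even when the pure best responses form a single cycle.

Two questions remain open here. Theorem 5.1 bounds Lebesgue measure among all games, as the conjecture in [14] is stated. Relative to $\mathcal U_3$, our proof gives only the proportion $1/4$, and it gives no relative bound for larger $n$. Also, Conjecture 5.5 of [14] begins with the informal claim that FP dominates equilibrium in most games in $\mathcal U_n$. Theorem 5.4 proves this for Gaussian payoffs only up to an error that tends to zero, and we do not know whether that error can be removed.
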